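# Convexification Without Phase Shifters: The Approximation Threshold of Fixed-Voltage Optimal Power Flow with Load Over-Satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies minimum-cost flows in lossy networks where every flow is a nonlinear function $h$ of a potential difference, so that each cycle imposes a constraint. Potential differences are limited, injections are bounded from above, and costs are nonnegative, convex and nondecreasing. Suppose that $h''+ch'\ge 0$ on all lines for some $c>0$. We show that, on every graph, an exponential change of the potentials turns the feasible set into a convex cone. One convex program then finds a feasible point whose cost is within a factor $e^{c\Delta}$ of the optimum, where $\Delta$ is the largest potential difference that the limits allow between nodes with a cost. For a line law with $h(0)=0<h'(0)$ and the least valid $c$, every smaller factor is NP-hard to achieve. The main application is optimal power flow on lossy mesh networks with fixed voltage magnitudes, load over-satisfaction and no phase shifters. If the lines have resistance-to-reactance ratio $\tan\alpha$ and angle limits at most $\gamma\in(\alpha,\pi/2)$, the best polynomial-time factor is exactly $\exp(\Delta\tan(\gamma-\alpha))$ unless P = NP, with constraints met to any prescribed precision. Feasibility itself becomes NP-hard if injections have lower bounds or if voltage magnitudes may vary in a band, however narrow.

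**Keywords** Network flow · Lossy networks · Hidden convexity · Hardness of approximation · Optimal power flow

## 1 Introduction

Flows with nonlinear losses are well understood when each line can be controlled separately. Efficient algorithms are known for convex losses [2,3]. Sojoudi, Fattahi and Lavaei [1] proved that, for monotone convex line and cost functions, a convex relaxation finds the optimal injections of every feasible instance, even under two-sided injection bounds.

In many physical networks, lines cannot be controlled separately. Their flows are driven by differences of nodal potentials, and these differences add up to zero around every cycle. Convexification under such coupling constraints is left open in [1].

This paper keeps all cycle constraints and changes the coordinates instead. When injections are bounded only from above and the line laws satisfy a curvature condition, the feasible set becomes convex. The cost does not, but we determine exactly how well it can be minimized in polynomial time.

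### 1.1 Application in Power Systems

In the optimal power flow (OPF) problem, the potentials are voltage angles. Conic relaxations of OPF are often exact in practice [4] and are provably exact on trees under suitable conditions [5,6]. On arbitrary mesh networks, exactness is guaranteed after two approximations [7,8]:

(i) Virtual phase shifters are added, which deletes the cycle constraints.

(ii) Loads may be over-satisfied, which deletes the lower bounds on injections.

For fixed voltage magnitudes and a practical angle condition, [1] removes Approximation (ii) and keeps (i). We remove (i) and keep (ii). Without either of them, feasibility is NP-hard [9].

Several other results apply to mesh networks. Approximation schemes exist for bounded treewidth [10]. For *prescribed* injections, convex methods solve the power flow equations of lossless networks and of certain networks with a uniform resistance-to-reactance ratio [11,12]. For general lossy networks, there are uniqueness theorems and iterations that converge under further conditions [13,14]. Local optima are globally optimal under certain conditions that also make the relaxation exact [15]. To our knowledge, earlier work gives neither an exact convex description of the feasible set in the generality considered here nor an optimal approximation factor.

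Some of our tools are borrowed. The change of variables is the Cole–Hopf substitution. It has been used to linearize oscillator lattices approximately [16] and to solve stochastic games by convex programming [17]. Lemma 1 is a form of Pratt's comparison of risk aversion [18]. Lines with small limits are used to copy angles in [9], and the decoding step of our reduction follows the standard argument for set cover [19].

### 1.2 Notations

- Vectors are bold, and $\exp$, $\log$ and inequalities act on them entry-wise.
- $x_+=\max(x,0)$ and $[K]=\{1,\dots,K\}$.
- "Solution" means a globally optimal solution.

## 2 Problem Statement and Contributions

Let $\mathcal G$ be a connected graph with vertex set $\mathcal N=\{1,\dots,m\}$ and edge set $\mathcal E$, in which each line appears in both orientations. Let $\mathcal N(i)$ be the set of neighbors of $i$. Each line has a limit $\gamma_{ij}=\gamma_{ji}>0$ and two *laws* $h_{ij},h_{ji}\in C^2[-\gamma_{ij},\gamma_{ij}]$. Define

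$$\Theta=\{\boldsymbol\theta\in\mathbb R^m : |\theta_i-\theta_j|\le\gamma_{ij}\ \ \forall (i,j)\in\mathcal E\},\qquad p_i(\boldsymbol\theta)=\sum_{j\in\mathcal N(i)}h_{ij}(\theta_i-\theta_j).$$

Here $h_{ij}(\theta_i-\theta_j)$ is the flow entering the line at $i$, and $p_i$ is the injection. Let $\mathcal S\subseteq\mathcal N$ be a nonempty set of *priced* nodes.

**Potential-driven network flow (PNF) Problem:**

$$\min_{\boldsymbol\theta\in\Theta}\ F(\boldsymbol\theta)=\sum_{i\in\mathcal S}f_i(p_i(\boldsymbol\theta))\qquad\text{subject to}\quad p_i(\boldsymbol\theta)\le p_i^{\max}\quad\forall i\in\mathcal N, \tag{1}$$

where each $f_i:\mathbb R\to[0,\infty)$ is convex and nondecreasing, and $p_i^{\max}\in\mathbb R\cup\{\infty\}$.

A demand $d$ corresponds to $p_i^{\max}=-d$. The optimal value is denoted by $F^*$, with $F^*=\infty$ for an infeasible problem. A vector $\boldsymbol\theta\in\Theta$ is *$\varepsilon$-feasible* if $p_i(\boldsymbol\theta)\le p_i^{\max}+\varepsilon$ for all $i$.

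**Assumption 1** *There is a number $c>0$ such that $h_{ij}''+c\,h_{ij}'\ge0$ on $[-\gamma_{ij},\gamma_{ij}]$ for every $(i,j)\in\mathcal E$.*

This assumption is in force throughout. It holds for some $c$ whenever all laws have positive derivatives.

**Definition 1** *The* spread *of $\boldsymbol\theta$ is $\operatorname{sp}(\boldsymbol\theta)=\max_{i\in\mathcal S}\theta_i-\min_{i\in\mathcal S}\theta_i$. The* width *$\Delta$ of the network is the largest distance between two priced nodes, where line $(i,j)$ has length $\gamma_{ij}$.*

Note that $\operatorname{sp}(\boldsymbol\theta)\le\Delta$ on $\Theta$. The substitution $\mathbf u=e^{c\boldsymbol\theta}$ maps $\Theta$ bijectively onto the convex cone

$$\mathcal U=\{\mathbf u>0 : u_i\le e^{c\gamma_{ij}}u_j\ \ \forall(i,j)\in\mathcal E\}.$$

We write $p_i(\mathbf u)$ for the injection at $\boldsymbol\theta=c^{-1}\log\mathbf u$. Let $\boldsymbol\psi$ be any guess for the optimal potentials, for example $\boldsymbol\psi=0$.

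**Convexified PNF (CPNF) Problem:**

$$\begin{aligned}\min_{\mathbf u\in\mathcal U}\quad&\sum_{i\in\mathcal S}e^{-c\psi_i}\,u_i\,f_i(p_i(\mathbf u))\\ \text{subject to}\quad&u_i\,p_i(\mathbf u)\le p_i^{\max}u_i&&\forall i\in\mathcal N,\\ &u_i\ge e^{c\psi_i}&&\forall i\in\mathcal S.\end{aligned}\tag{2}$$

The main results are as follows:

- **Geometry of feasible set:** The feasible set of PNF is a convex cone in $\mathbf u$, and CPNF is a convex problem.
- **Relationship between PNF and CPNF:** CPNF decides feasibility. With $\boldsymbol\psi=0$, it returns feasible potentials of cost at most $e^{c\Delta}F^*$.
- **Optimality of CPNF:** For every law with $h(0)=0<h'(0)$ whose least valid $c$ is positive, improving this factor is NP-hard.

## 3 Main Results

After an example, the three statements above are proved in Subsections 3.2–3.4. Subsection 3.5 treats local solutions and lower bounds on injections, and Subsection 3.6 treats power networks.

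### 3.1 Illustrative Example

Consider a triangle with the law $h(t)=\sin t$ and the limit $\pi/4$ on each line, so that $c=1$. Impose $p_3\le0.71$. The vectors $(-\pi/4,0,0)$ and $(0,-\pi/4,0)$ both give $p_3\approx0.707$. Their midpoint gives $p_3\approx0.765$, so the feasible set is not convex in $\boldsymbol\theta$.

The midpoint in the variables $e^{\boldsymbol\theta}$ is approximately $\boldsymbol\theta=(-0.3175,-0.3175,0)$. It gives $p_3\approx0.624$ and is feasible.

### 3.2 Geometry of Feasible Set

**Theorem 1** *For every node $i$ and every convex nondecreasing function $f$, the function $u_if(p_i(\mathbf u))$ is convex and positively homogeneous on $\mathcal U$. Consequently, $\{e^{c\boldsymbol\theta}:\boldsymbol\theta\text{ is feasible for PNF}\}$ is a convex cone, and CPNF is convex.*

The proof rests on a one-dimensional fact.

**Lemma 1** *Let $c>0$ and $h''+ch'\ge0$ on an interval $I$. Then $\varphi(r)=h(-c^{-1}\log r)$ is convex, and*

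$$h(t)\ge h(s)+\frac{h'(s)}{c}\left(1-e^{-c(t-s)}\right),\qquad\forall s,t\in I. \tag{3}$$

*If instead $h''+ch'\le0$ on $I$, then (3) is reversed.*

*Proof:* At $r=e^{-ct}$, we have $\varphi'(r)=-h'(t)/(cr)$ and $\varphi''(r)=(h''(t)+ch'(t))/(cr)^2$. Inequality (3) compares $\varphi$ with its tangent at $e^{-cs}$. ∎

*Proof of Theorem 1:* By Lemma 1, $p_i(\mathbf u)=\sum_j\varphi_{ij}(u_j/u_i)$ with convex functions $\varphi_{ij}$. For $\mathbf u,\tilde{\mathbf u}\in\mathcal U$,

$$\frac{u_j+\tilde u_j}{u_i+\tilde u_i}=\frac{u_i}{u_i+\tilde u_i}\cdot\frac{u_j}{u_i}+\frac{\tilde u_i}{u_i+\tilde u_i}\cdot\frac{\tilde u_j}{\tilde u_i}.$$

The two weights do not depend on $j$. Apply the convexity of $\varphi_{ij}$, sum over $j$, and then use the monotonicity and convexity of $f$. This yields

$$f(p_i(\mathbf u+\tilde{\mathbf u}))\le\frac{u_if(p_i(\mathbf u))+\tilde u_if(p_i(\tilde{\mathbf u}))}{u_i+\tilde u_i}. \tag{4}$$

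Hence $u_if(p_i(\mathbf u))$ is subadditive. It is also positively homogeneous, and therefore convex. The remaining claims follow by taking $f(p)=p-p_i^{\max}$ and $f=f_i$. ∎

The weights in (4) differ from node to node. For this reason, nodal bounds are preserved while the total cost need not be convex.

### 3.3 Relationship Between PNF and CPNF

**Theorem 2** *CPNF is feasible if and only if PNF is feasible. In that case both problems have solutions. If $\boldsymbol\theta^*$ solves PNF and $e^{c\bar{\boldsymbol\theta}}$ solves CPNF with value $V$, then $\bar{\boldsymbol\theta}$ is feasible for PNF and*

$$F^*\le F(\bar{\boldsymbol\theta})\le V\le e^{c\operatorname{sp}(\boldsymbol\theta^*-\boldsymbol\psi)}F^*. \tag{5}$$

*In particular, $F(\bar{\boldsymbol\theta})\le e^{c\Delta}F^*$ when $\boldsymbol\psi=0$.*

*Proof:* Every feasible point of CPNF gives a feasible point of PNF. Conversely, a feasible $\boldsymbol\theta$ can be translated so that $\min_{i\in\mathcal S}(\theta_i-\psi_i)=0$, and it is then feasible for CPNF. Both problems may be restricted to such vectors, which form a compact set. Hence solutions exist.

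The coefficients $e^{-c\psi_i}u_i$ in (2) are at least 1, so $F(\bar{\boldsymbol\theta})\le V$. At the translate of $\boldsymbol\theta^*$, they are at most $e^{c\operatorname{sp}(\boldsymbol\theta^*-\boldsymbol\psi)}$. This gives the last inequality. ∎

**Corollary 1** *For a feasible instance and $\varepsilon>0$, solving at most $(2c\Delta/\varepsilon+2)^{|\mathcal S|-1}$ instances of CPNF gives a feasible point of cost at most $e^\varepsilon F^*$.*

*Proof:* Translate $\boldsymbol\theta^*$ so that it vanishes at a chosen priced node. Rounding its other priced entries down to multiples of $\varepsilon/c$ gives a guess with $\operatorname{sp}(\boldsymbol\theta^*-\boldsymbol\psi)\le\varepsilon/c$. Try all possible outcomes of this rounding. ∎

For the running time, let $n$ be the input size. Suppose that the limits and finite bounds are rational and that the costs are piecewise quadratic with rational data. Suppose also that $c$ and the values of the laws can be computed to $k$ bits in time polynomial in $n$ and $k$, and that $1/c$, $|h_{ij}|$ and $|h'_{ij}|$ are at most $2^{\operatorname{poly}(n)}$. Let $\Gamma$ be the sum of all limits.

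**Corollary 2** *Given $\varepsilon\in(0,1)$, one can either certify infeasibility or find an $\varepsilon$-feasible point of cost at most $e^{c\Delta}F^*+\varepsilon$, in time polynomial in $n$, $c\Gamma$ and $\log(1/\varepsilon)$.*

*Proof:* Choose integers $U\ge2e^{c\Gamma}$ and $\bar F\ge\max_\Theta F$ of polynomial length, and put $M=U(U\bar F+3)/\varepsilon$. By Theorem 1,

$$\Phi(\mathbf u)=\sum_{i\in\mathcal S}u_if_i(p_i(\mathbf u))+M\sum_{i\in\mathcal N}u_i\big(p_i(\mathbf u)-p_i^{\max}\big)_+$$

is convex on the polytope $\{\mathbf u\in\mathcal U\cap[1/U,U]^m: u_i\ge1\ \forall i\in\mathcal S\}$. Its Lipschitz constant has polynomial length. If PNF is feasible, normalize $\min_{\mathcal S}\theta_i^*=0$. Then $e^{c\boldsymbol\theta^*}$ lies in the polytope, and its value is at most $e^{c\Delta}F^*\le U\bar F$.

Replace each coefficient $e^{c\gamma_{ij}}$ by a rational number in $[e^{c(1-\xi)\gamma_{ij}},e^{c\gamma_{ij}}]$. The new polytope is rational and full-dimensional, and it contains $e^{c(1-\xi)\boldsymbol\theta^*}$. For a suitable $\xi>0$ of polynomial length, the value at this point is at most $e^{c\Delta}F^*+\varepsilon/2$.

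The ellipsoid method minimizes an efficiently computable convex function over such a polytope, in time polynomial in the encoding length and in the logarithms of the Lipschitz constant and the inverse accuracy [20, Section 4.3]. Let $\mathbf u$ be an $\varepsilon/2$-minimizer, and evaluate $\Phi(\mathbf u)$ to within 1. If the result exceeds $U\bar F+2$, then PNF is infeasible. Otherwise $\Phi(\mathbf u)\le U\bar F+3$, and the choice of $M$ makes $\mathbf u$ $\varepsilon$-feasible. Its cost is at most $\Phi(\mathbf u)\le e^{c\Delta}F^*+\varepsilon$. ∎

### 3.4 Optimality of the Approximation Factor

**Theorem 3** *Fix a rational $\gamma>0$ and a law $h\in C^2[-\gamma,\gamma]$ with $h(0)=0<h'(0)$. Suppose that $c>0$ is the least nonnegative number with $h''+ch'\ge0$. Fix $\Delta>0$ and $1\le\rho<e^{c\Delta}$. There is $\delta>0$ such that, given an instance of PNF and a number $T>0$, it is NP-hard to distinguish between the following cases:*

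*1) $F^*\le T$.*

*2) Every $\delta$-feasible point has cost greater than $\rho T$.*

*This holds for instances of width at most $\Delta$ in which all laws equal $h$, all limits lie in $(0,\gamma]$, and all costs are $f_i(p)=p_+$.*

The proof uses small networks, called gadgets, that implement linear inequalities in $\mathbf u$ and a concave cost. It is given after three lemmas.

**Definition 2** *A node is* free *if it is unpriced and has $p_i^{\max}=\infty$. A* tie *is a line with limit $\delta$. A* gadget *is a fixed connected network of ties and lines with limit $\gamma$, with some distinct free nodes marked as terminals. It* forces *an inequality if the inequality holds at all feasible points when $\delta=0$. It* admits *given terminal potentials if they extend to a feasible point when $\delta=0$.*

When $\delta=0$, a tie has equal potentials at its ends and carries no flow. Admitted potentials remain feasible for $\delta>0$. Since terminals are free, gadgets can share terminals without affecting one another's constraints.

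Forced inequalities are stable. Suppose that a gadget forces $G(\boldsymbol\theta)\le0$, where $G$ is continuous and translation invariant. For every $\eta>0$ and all sufficiently small $\delta>0$,

$$G(\boldsymbol\theta)\le\eta\quad\text{at every }2\delta\text{-feasible point}. \tag{6}$$

Otherwise, fix one potential at zero and take a convergent sequence of counterexamples with $\delta\to0$. Its limit is feasible for $\delta=0$ and has $G\ge\eta$, which is a contradiction.

In the next two lemmas, fix $\hat c\in(0,c)$ and $D>0$, and write $\hat{\mathbf u}=e^{\hat c\boldsymbol\theta}$ and $R=e^{\hat cD}$.

**Lemma 2** *The following gadgets exist, and they have no priced nodes.*

*1) For every $s\in\mathbb R$, a* shift gadget *forces $\theta_z\le\theta_a+s$ and admits $\theta_z=\theta_a+s$.*

*2) For positive rationals $\lambda_1,\dots,\lambda_d$ with sum 1, an* averaging gadget *forces $u_z\le\sum_k\lambda_ku_{a_k}$. It admits all terminal potentials in $[0,D]$ with $\hat u_z=\sum_k\lambda_k\hat u_{a_k}$.*

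*Proof:* Let $s\in(-\gamma,\gamma)$ satisfy $h'(s)>0$, and let $d\in\{1,2\}$. A *cell* with bias $s$, output $z$ and inputs $a_1,\dots,a_d$ consists of one new node with upper bound $d\,h(s)$. This node is tied to $z$ and joined to each input. For $\delta=0$, its constraint is

$$\sum_{k=1}^d h(\theta_z-\theta_{a_k})\le d\,h(s). \tag{7}$$

By (3), this implies $\sum_k(1-e^{cs}u_{a_k}/u_z)\le0$. Thus the cell forces

$$e^{-cs}u_z\le\frac1d\sum_{k=1}^du_{a_k}. \tag{8}$$

For Part 1, choose an integer $L$ with $|s/L|<\gamma$ and $h'(s/L)>0$. Connect $L$ one-input cells of bias $s/L$ in series, through new free nodes.

For Part 2, the minimality of $c$ gives $\beta\in(-\gamma,\gamma)$ with $h''(\beta)+\hat ch'(\beta)<0$. Subtracting this from $h''(\beta)+ch'(\beta)\ge0$ shows that $h'(\beta)>0$. Choose $s_0>0$ such that $h''+\hat ch'\le0$ on $[\beta-s_0,\beta+s_0]\subset(-\gamma,\gamma)$.

Take a two-input cell with bias $\beta$ and a new free output $z_1$, followed by a shift gadget for $\theta_z\le\theta_{z_1}-\beta$. By (8), this *midpoint gadget* forces $u_z\le(u_{a_1}+u_{a_2})/2$. Now suppose that

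$$\hat u_z=\tfrac12(\hat u_{a_1}+\hat u_{a_2}),\qquad|\theta_z-\theta_{a_k}|\le s_0\quad(k=1,2). \tag{9}$$

Set $\theta_{z_1}=\theta_z+\beta$. The reversed form of (3) gives

$$\sum_{k=1}^2h(\beta+\theta_z-\theta_{a_k})\le2h(\beta)+\frac{h'(\beta)}{\hat c}\left(2-\frac{\hat u_{a_1}+\hat u_{a_2}}{\hat u_z}\right)=2h(\beta).$$

Hence the midpoint gadget admits (9).

For $d=2$, choose an integer $L\ge(R-1)/(\hat cs_0)$ such that $\lambda_2L$ is an integer. Take free nodes $n_0,\dots,n_L$ with $n_0=a_1$, $n_L=a_2$ and $n_{\lambda_2L}=z$. For $0<l<L$, install a midpoint gadget with output $n_l$ and inputs $n_{l-1},n_{l+1}$. These gadgets force the sequence $u_{n_l}$ to be convex, which gives the required inequality.

To extend the stated terminal potentials, let $\hat u_{n_l}$ be an arithmetic progression. Its terms lie in $[1,R]$, so consecutive potentials differ by at most $(R-1)/(\hat cL)\le s_0$. Therefore (9) holds for each midpoint gadget.

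For $d=1$, use Part 1 with $s=0$. For $d>2$, average the first $d-1$ inputs into a new free node and use induction. ∎

**Lemma 3** *Suppose that $c<(1+\varepsilon)\hat c$. There are $\mu>0$ and a* price gadget *with terminals $x,o$ and a single priced node, tied to $x$, whose injection $p$ has the following properties:*

*1) The gadget forces $p\ge\mu(1-u_o/u_x)$.*

*2) It admits $(\theta_x,\theta_o)=(0,0)$ with $p=0$, and $(\theta_x,\theta_o)=(D,0)$ with $p<(1+\varepsilon)\mu(1-1/R)$.*

*Proof:* For a small rational $\kappa>0$, install an averaging gadget for $u_{x'}\le(1-\kappa)u_x+\kappa u_o$, where $x'$ is a new free node. Add a priced node without an upper bound, tie it to $x$, and join it to $x'$. Put $\mu=\kappa h'(0)/c$. For $\delta=0$, inequality (3) gives

$$p=h(\theta_x-\theta_{x'})\ge\frac{h'(0)}c\left(1-\frac{u_{x'}}{u_x}\right)\ge\mu\left(1-\frac{u_o}{u_x}\right).$$

For Part 2, set $\hat u_{x'}=(1-\kappa)\hat u_x+\kappa$. If $\theta_x=0$, then $p=0$. If $\theta_x=D$, then $p=h(t)$ with $t=-\hat c^{-1}\log(1-\kappa(1-1/R))$. As $\kappa\to0$, we have $t\to0$ and $h(t)/\mu\to(c/\hat c)(1-1/R)$. A sufficiently small $\kappa$ therefore works. ∎

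The last lemma is the standard hardness theorem for Label Cover. It follows from the PCP theorem and parallel repetition.

**Lemma 4** ([21,22]) *For every $\xi>0$ there is $K$ with the following property. Consider a bipartite graph $(A,B,E)$ in which all vertices of $A$ have equal degree, together with maps $\pi_{ab}:[K]\to[K]$ for $(a,b)\in E$. A labeling $\ell:A\cup B\to[K]$ satisfies $(a,b)$ if $\pi_{ab}(\ell(a))=\ell(b)$. It is NP-hard to distinguish whether some labeling satisfies all edges or every labeling satisfies at most a fraction $\xi$ of them.*

*Proof of Theorem 3:* Choose $\varepsilon\in(0,1/5)$, $\hat c\in(c/(1+\varepsilon),c)$ and a rational $D\in(0,\Delta)$ such that

$$\frac{1-5\varepsilon}{1+\varepsilon}\,R>\rho. \tag{10}$$

Take $\mu$ from Lemma 3. Let $T_0$ be a positive rational between the value of $p$ at $(D,0)$ and $(1+\varepsilon)\mu(1-1/R)$. Put $\Lambda=2R/\varepsilon^2$, and apply Lemma 4 with $\xi=\varepsilon/\Lambda$. Define $s>0$ by $e^{\hat cs}=1+(R-1)/K^2$. Since $c>\hat c$, there is $\eta\in(0,1)$ such that

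$$K\eta\le\varepsilon(R-1),\qquad K^2\big((1-\eta)^3e^{cs}-1\big)\ge(1-\varepsilon)(R-1). \tag{11}$$

*Construction.* Set $T=|A|T_0$. Create free nodes $o,z,w$, and free nodes $a\sigma$ and $b\tau$ for all $a\in A$, $b\in B$ and $\sigma,\tau\in[K]$. Install the following, omitting inputs of weight zero:

(a) a price gadget with terminals $a\sigma$ and $o$, for all $a,\sigma$;

(b) an averaging gadget for $u_{b\tau}\le u_o+\frac1K\sum_{\sigma\in\pi_{ab}^{-1}(\tau)}(u_{a\sigma}-u_o)$, for all $(a,b)\in E$ and all $\tau$;

(c) an averaging gadget for $u_z\le\frac1K\sum_\tau u_{b\tau}$, for all $b$;

(d) a shift gadget for $u_o\le e^{-cs}u_z$;

(e) a path through new free nodes from each $a\sigma$ to $w$, with rational limits at most $\gamma$ that add up to $D/2$.

The gadgets come from a finite list that does not depend on the Label Cover instance. By (6), we can fix a rational $\delta\in(0,\gamma]$ with $D+2\delta\le\Delta$ such that every $2\delta$-feasible point has two properties:

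- The inequalities in (b)–(d) hold with their left sides multiplied by $1-\eta$.
- Each price gadget has $p\ge\mu(1-u_o/u_{a\sigma}-\eta)$.

Round each finite injection bound up to a rational number, by at most $\delta$. These properties then hold at every $\delta$-feasible point of the rounded instance. The construction takes polynomial time, and by (e) its width is at most $D+2\delta\le\Delta$.

*Case 1: a labeling $\ell$ satisfies all edges.* Set $\theta_o=0$, $\theta_z=s$, $\theta_w=D/2$, and

$$\hat u_{a\sigma}=\begin{cases}R&\sigma=\ell(a)\\1&\text{otherwise,}\end{cases}\qquad\hat u_{b\tau}=\begin{cases}1+(R-1)/K&\tau=\ell(b)\\1&\text{otherwise.}\end{cases}$$

Every gadget admits these potentials, and they extend along the paths in (e). For each $a$, one price gadget costs at most $T_0$ and the others cost nothing. Hence $F^*\le T$.

*Case 2: every labeling satisfies at most a fraction $\xi$ of the edges.* Consider a $\delta$-feasible point with $u_o=1$, and define

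$$x_{a\sigma}=(u_{a\sigma}-1)_+,\qquad y_{b\tau}=K\big((1-\eta)u_{b\tau}-1\big)_+,\qquad W=\frac1{|A|}\sum_{a,\sigma}\frac{x_{a\sigma}}{1+x_{a\sigma}}.$$

From (b)–(d) and (11), for every $(a,b)\in E$,

$$y_{b\tau}\le\sum_{\sigma\in\pi_{ab}^{-1}(\tau)}x_{a\sigma},\qquad\sum_\tau y_{b\tau}\ge(1-\varepsilon)(R-1). \tag{12}$$

From (a) and the nonnegativity of the costs,

$$F\ge\mu|A|(W-K\eta). \tag{13}$$

We claim that $W\ge(1-4\varepsilon)(R-1)$. In proving this, we may assume $W\le R$. Let $L_a=\{\sigma:x_{a\sigma}>\varepsilon\}$. Each member of $L_a$ contributes at least $\varepsilon/2$ to the sum defining $W$, so the average of $|L_a|$ is at most $2R/\varepsilon$. Thus at most a fraction $\varepsilon$ of the vertices $a$, and hence of the edges, have $|L_a|>\Lambda$.

Choose labels independently at random. Give $a$ a uniform member of $L_a$, or any label if $L_a$ is empty. Give $b$ the label $\tau$ with probability proportional to $y_{b\tau}$. Let $q_{ab}$ be the probability that the label of $b$ lies in $\pi_{ab}(L_a)$. An edge with $|L_a|\le\Lambda$ is satisfied with probability at least $q_{ab}/\Lambda$. The average of $q_{ab}$ over all edges is therefore at most $\varepsilon+\Lambda\xi=2\varepsilon$.

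On the other hand, (12) gives

$$\sum_{\sigma\notin L_a}x_{a\sigma}\ge\sum_{\tau\notin\pi_{ab}(L_a)}y_{b\tau}\ge(1-q_{ab})(1-\varepsilon)(R-1).$$

Each term on the left is at most $\varepsilon$. Averaging over the edges, we obtain

$$W\ge\frac{(1-2\varepsilon)(1-\varepsilon)}{1+\varepsilon}(R-1)\ge(1-4\varepsilon)(R-1),$$

as claimed. Finally, (10), (11) and (13) imply

$$F\ge(1-5\varepsilon)\mu|A|(R-1)\ge\frac{1-5\varepsilon}{1+\varepsilon}RT>\rho T.\qquad∎$$

### 3.5 Local Solutions and Lower Bounds on Injections

The *two-sided problem* is PNF with the additional constraints $p_i\ge p_i^{\min}$. Set $f_i=0$ for $i\notin\mathcal S$. A feasible vector $\boldsymbol\theta^0$ is a *KKT point with nodal prices* $\lambda_i$ if two conditions hold:

- $p_i(\boldsymbol\theta^0)$ minimizes $f_i(p)-\lambda_ip$ over $[p_i^{\min},p_i^{\max}]$, for every $i$.
- $\boldsymbol\theta^0$ satisfies the first-order condition for minimizing $\sum_i\lambda_ip_i(\boldsymbol\theta)$ over $\Theta$.

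**Theorem 4** *Let $\boldsymbol\theta^0$ be a local minimum of PNF, or a KKT point of the two-sided problem with nonnegative nodal prices. Every $\boldsymbol\theta$ that is feasible for the same problem satisfies*

$$\sum_{i\in\mathcal S}e^{c(\theta_i-\theta_i^0)}\Big(f_i(p_i(\boldsymbol\theta))-f_i(p_i(\boldsymbol\theta^0))\Big)\ge0. \tag{14}$$

*Consequently, $F(\boldsymbol\theta^0)\le e^{c\operatorname{sp}(\boldsymbol\theta-\boldsymbol\theta^0)}F(\boldsymbol\theta)\le e^{2c\Delta}F(\boldsymbol\theta)$.*

*Proof:* Put $r_i=u_i/u_i^0$. For $t>0$ and every convex nondecreasing $f$, inequality (4) gives

$$f(p_i(\mathbf u^0+t\mathbf u))-f(p_i(\mathbf u^0))\le\frac{tr_i}{1+tr_i}\Big(f(p_i(\mathbf u))-f(p_i(\mathbf u^0))\Big).$$

In the case of a local minimum, $\mathbf u^0+t\mathbf u$ is feasible by Theorem 1. Take $f=f_i$, sum over $i$, divide by $t$, and let $t\to0$ to obtain (14).

In the case of a KKT point, do the same with $f(p)=\lambda_ip$. Since $\mathbf u^0+t\mathbf u\in\mathcal U$, the second KKT condition yields $\sum_ir_i\lambda_i(p_i(\mathbf u)-p_i(\mathbf u^0))\ge0$. By the first condition, $\lambda_i(p_i(\mathbf u)-p_i(\mathbf u^0))\le f_i(p_i(\mathbf u))-f_i(p_i(\mathbf u^0))$, and (14) follows.

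The final assertion follows from (14) because the costs are nonnegative. ∎

The next statement shows that, without congestion, CPNF does not use over-satisfaction.

**Corollary 3** *Suppose that all laws are strictly increasing and that $p_i^{\min}\le p_i^{\max}$ are finite, with equality for $i\notin\mathcal S$. For $i\in\mathcal S$, let $f_i$ vanish up to $p_i^{\min}$ and increase strictly beyond it. Let $e^{c\bar{\boldsymbol\theta}}$ solve CPNF with $\boldsymbol\psi=0$. If $F(\bar{\boldsymbol\theta})>0$ and no line is at its limit, then $\bar{\boldsymbol\theta}$ is feasible for the two-sided problem and within a factor $e^{c\Delta}$ of its optimum.*

*Proof:* Suppose that $p_{i_0}<p_{i_0}^{\min}$. Since the cost is positive, some node is strictly above its lower bound, and every such node is priced. Let $i_0,\dots,i_l$ be a shortest path from $i_0$ to the set of these nodes.

Raise $\theta_{i_0}$ slightly, keeping $p_{i_0}<p_{i_0}^{\min}$ and all lines strictly within their limits. This strictly lowers the injections at the neighbors of $i_0$ and leaves the remaining injections unchanged. If $l>1$, node $i_1$ is now strictly below its lower bound, so the step can be repeated at $i_1,\dots,i_{l-1}$.

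All constraints of CPNF are preserved. The raised nodes have zero cost, no term of the objective increases, and the term of $i_l$ decreases. This contradicts optimality, so all lower bounds hold. The approximation factor follows from Theorem 2. ∎

### 3.6 Optimal Power Flow in Electrical Power Networks

Let line $(j,k)$ have admittance $y_{jk}=g_{jk}-\mathrm ib_{jk}$, with $g_{jk}\ge0$ and $b_{jk}>0$, and put $\alpha_{jk}=\arctan(g_{jk}/b_{jk})$. For fixed voltage magnitudes, the active power entering the line at $j$ is given by

$$h_{jk}(t)=g_{jk}|v_j|^2+|v_jv_ky_{jk}|\sin(t-\alpha_{jk}). \tag{15}$$

Angles are real numbers, so their differences add up to zero around each cycle. With these laws, PNF is the fixed-voltage OPF problem with load over-satisfaction and no phase shifters. Define

$$\phi=\max_{(j,k)\in\mathcal E}(\gamma_{jk}-\alpha_{jk}).$$

If $\phi\le0$, all laws are convex, and the problem is already convex in $\boldsymbol\theta$.

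**Theorem 5** *For fixed-voltage OPF with load over-satisfaction, the following statements hold.*

*1) If $0<\phi<\pi/2$ and $\phi+\gamma_{jk}+\alpha_{jk}\le\pi$ for all lines, then Assumption 1 holds with $c=\tan\phi$.*

*2) Fix $\Delta>0$ and $0\le\alpha<\gamma<\pi/2$, with $\gamma$ and $\tan\alpha$ rational. Consider networks of width at most $\Delta$ with $\alpha_{jk}=\alpha$ and $\gamma_{jk}\le\gamma$ on all lines. The approximation factor*

$$\exp\big(\Delta\tan(\gamma-\alpha)\big)$$

*is attainable in polynomial time in the sense of Corollary 2. Attaining any smaller constant factor in that sense is NP-hard.*

*Proof:* For $c=\tan\phi$,

$$h_{jk}''(t)+c\,h_{jk}'(t)=\frac{|v_jv_ky_{jk}|}{\cos\phi}\,\sin(\phi+\alpha_{jk}-t).$$

Under the hypotheses of Part 1, the argument of the sine lies in $[0,\pi]$ whenever $|t|\le\gamma_{jk}$.

In Part 2, the same calculation shows that $c=\tan(\gamma-\alpha)$ is valid, so Corollary 2 applies. For hardness, take identical lines and unit voltage magnitudes. Then $h(0)=0<h'(0)$, and $h''(\gamma)+c'h'(\gamma)<0$ for every $c'<c$. Hence Theorem 3 applies. ∎

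For limits below $\pi/2$, the practical angle condition $\gamma_{jk}\le\arctan(b_{jk}/g_{jk})$ of [1] implies that either $\phi\le0$ or Part 1 applies. The lines may have different ratios $b_{jk}/g_{jk}$.

As an illustration, suppose that $b_{jk}/g_{jk}\le5$ and $\gamma_{jk}\le15^\circ$ on all lines. Then $c=0.065$ is valid. If the generator angles of an optimal dispatch span at most $30^\circ$, then (5) guarantees a feasible dispatch within 3.5% of the optimal cost, whatever the size and topology of the network.

#### 3.6.1 Reactive Power

Up to an additive constant, the reactive power entering the line at $j$ is $q_{jk}(t)=-|v_jv_ky_{jk}|\cos(t-\alpha_{jk})$. For $c=\tan\phi$, the function $q_{jk}''+cq_{jk}'$ is a positive multiple of $\cos(t-\alpha_{jk}-\phi)$. It is nonnegative if $\phi+\gamma_{jk}+\alpha_{jk}\le\pi/2$. For a uniform ratio, this means that the limits are at most $45^\circ$.

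Under this condition, the proof of Theorem 1 applies to reactive injections. Upper bounds on them can then be added to both PNF and CPNF, and Theorems 1 and 2 remain valid.

#### 3.6.2 Lower Bounds and Variable Voltage Magnitudes

We finally show that neither modeling restriction can be dropped, even for arbitrarily small angle limits on lossless lines. Part 1 below is a small-angle form of the result of [9].

**Theorem 6** *Fix $\alpha,\gamma$ as in Part 2 of Theorem 5, and fix $\nu\in(0,1)$. Consider networks with identical admittances and limits at most $\gamma$. Deciding feasibility is NP-hard in each of the following settings:*

*1) All voltage magnitudes equal 1, and injections may have lower and upper bounds.*

*2) Injections have only upper bounds, some voltage magnitudes may vary in $[1-\nu,1]$, and the others equal 1.*

*Proof:* Measure power in units of $|y_{jk}|$, and let $c=\tan(\gamma-\alpha)$. Choose $r_0,D>0$ such that $\alpha+r_0+D\le\gamma$ and $\sin r_0\ge(1-\nu)\sin(r_0+D)$. Then $h'>0$ on $[-D,D]$. Choose $\hat c<c$ so close to $c$ that $R=e^{\hat cD}$ satisfies

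$$e^{cD}-R<(R-1)^2/16. \tag{16}$$

We first build a gadget with terminals $a_1,a_2,w$. Write $t_k=\theta_{a_k}-\theta_w-\omega$, with $\omega$ as follows.

- In Setting 1, let $\omega=-\alpha$. Tie a new node to $w$, join it to $a_1$ and $a_2$, and give it only the lower bound $2\sin\alpha$. For $\delta=0$, its constraint is $\sin t_1+\sin t_2\le0$.
- In Setting 2, let $\omega=\alpha$. Tie to $w$ a new free node with variable magnitude $v$. Join it to two new nodes, tied to $a_1$ and $a_2$, with upper bounds $\sin\alpha+\sin r_0$ and $\sin\alpha-\sin r_0$. For $\delta=0$, the constraints are $v\sin t_1\le\sin r_0$ and $v\sin t_2\le-\sin r_0$.

In both settings, $\sin t_1+\sin t_2\le0$, $|t_k|<\pi$ and $|t_1-t_2|<\pi$. By the sum-to-product formula, the gadget forces $t_1+t_2\le0$. It admits $(t_1,t_2)=(r,-r)$ for $r\in[r_0,r_0+D]$, using $v=\sin r_0/\sin r$ in Setting 2.

Add shift gadgets for $\theta_x\le\theta_{a_1}-r_0$, $\theta_{\bar x}\le\theta_{a_2}+r_0+D$ and $\theta_w\le\theta_o-\omega$, and normalize $\theta_o=0$. The resulting *sum gadget*, with terminals $x,\bar x,o$, forces $u_xu_{\bar x}\le e^{cD}$. It admits $(\theta_x,\theta_{\bar x})=(0,D)$ and $(D,0)$.

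Next, for $d\in\{2,3\}$, average $d$ terminals with equal weights into a new free node $z$. Add a cell with input $z$, output $o$ and bias $-s_d$, where $e^{\hat cs_d}=1+(R-1)/d$. This *cover gadget* forces the mean of the $d$ values of $u$ to be at least $e^{cs_d}\ge1+(R-1)/d$. It admits all potentials in $\{0,D\}^d$ other than zero, because then $\theta_z\in[s_d,D]$ and $h(-\theta_z)\le h(-s_d)$.

Given a 3SAT formula with three distinct literals per clause, create a free node for each literal. Install a sum gadget and a cover gadget on each complementary pair, and a cover gadget on each clause, all sharing the node $o$. A satisfying assignment gives a feasible point, with potential $D$ on true literals and $0$ on false ones.

Conversely, the gadgets force $(u_x-1)(u_{\bar x}-1)\le e^{cD}-R$ for each pair, and $u_x-1\ge(R-1)/3$ for some literal $x$ of each clause. Fix a small rational $\delta>0$ and round all bounds outward by at most $\delta$. The compactness argument for (6) applies unchanged. By (16), at any feasible point the literals with $u_x-1\ge(R-1)/4$ contain no complementary pair and meet every clause. Hence the formula is satisfiable. ∎

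In this construction, replace the bound of each clause's last cell by the cost $(p-p^{\max})_+$. The instance is then always feasible, and its optimal cost is zero exactly when the formula is satisfiable. Thus a promise of feasibility, which suffices in [1], gives no finite polynomial-time approximation factor for the two-sided problem with cycle constraints, unless P = NP.

## 4 Conclusions

We have studied lossy network flows with cycle constraints and upper bounds on injections. If the line laws satisfy $h''+ch'\ge0$, the feasible set is convex in the variables $e^{c\boldsymbol\theta}$ on every graph. One convex program approximates the optimal cost within $e^{c\Delta}$, and this factor is optimal under the hypotheses of Theorem 3 unless P = NP.

For OPF with fixed voltage magnitudes and load over-satisfaction, this removes the need for virtual phase shifters under the stated angle conditions. It also determines the approximation threshold for lines with a uniform resistance-to-reactance ratio. The hard instances use tightly limited lines, unpriced sources and nodes of large degree, so better factors may be possible on restricted classes such as planar networks.
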